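# Graphical Ordinal Potential Games: How Local Can the Potential Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact potential of a graphical game is a sum of terms over the cliques of its graph. This note asks how many players must share a term when the potential is only ordinal, and answers the question for games without ties.

On a forest with two actions per player, neighborhoods suffice: an explicit sum of neighborhood terms is an ordinal potential whenever any function is. With three actions, the terms must grow without bound, even on trees of degree four. With eight actions, every connected graph carries a game in which every ordinal potential has a term involving all the players. Hidden variables do not restore locality. There are games on trees of degree three for which a Markov random field needs linear treewidth to have an ordinal potential as a marginal.

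## 1 Introduction

A potential summarizes the incentives of all the players of a game in one function (Monderer and Shapley, 1996). In a graphical game the payoffs are local, but the potential is defined on exponentially many joint actions. Ortiz (2015) and Babichenko and Tamuz (2016) showed that an exact potential is nevertheless a Gibbs potential, that is, a sum over the cliques of the game graph. Ortiz extended this to weighted and transformed potentials, and left open whether a graphical game with an ordinal potential must have an ordinal Gibbs potential.

A small example shows that it need not (Proposition 1). That example only requires cliques to be replaced by neighborhoods, which would still give a potential no larger than the game itself. This suggests the question studied here:

> *Does a graphical ordinal potential game have a local ordinal potential of any kind?*

For games without ties, the answer is yes on forests with two actions per player (Theorem 1). The potential has a closed form, and it shows that better-response play ends within $n^2$ moves. The conclusion fails if one allows ties, a third action, or cycles in the graph (Remark 1, Theorem 2 and Corollary 1).

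With a few more actions no locality remains. On every connected graph, all $n$ players may have to share a term (Theorem 3). On trees of degree three, comparing two values of the potential can decide any given linear-space language (Theorem 4). This excludes graphical models of small treewidth, even those with hidden variables and a different graph.

Related work is discussed at the end of the note.

## 2 Preliminaries

**Basic Notation.** There are $n$ players. Player $i$ has a finite action set $A_i$, and $x\in A=\prod_i A_i$ is a joint action. Write $x_S$ for its restriction to a set $S$ of players. For a bit $a$, let $\bar a=1-a$.

**Graph Terminology and Notation.** The players are the vertices of an undirected graph $G$. The neighbors of $i$ form the set $\mathcal N(i)$, and $N(i)=\mathcal N(i)\cup\{i\}$. A *comb* is a path, called the spine, with one extra leaf attached to each vertex.

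### 2.1 Graphical Models

A *Gibbs potential* for a graph is a sum of functions, each depending on the variables of one clique. A *Markov random field* (MRF) here means a distribution that is a product of such functions. Its variables may include *hidden* ones besides the actions. Summing these out gives its *marginal* on $A$.

### 2.2 Graphical Games and Ordinal Potentials

In a *graphical game* on $G$ (Kearns, Littman and Singh, 2001), the payoff of $i$ depends only on $x_{N(i)}$. The game is *polymatrix* if each payoff is a sum of terms involving the player and at most one neighbor. It is *strict* if no player is ever indifferent between two of its actions.

A *move* is a change of one player's action that raises that player's payoff. An *improvement path* is a nonempty sequence of moves, and an *improvement cycle* is one that returns to its start. In proofs, a cycle is thought of as repeating forever.

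A function $\Psi:A\to\mathbb R$ is an *ordinal potential* if a unilateral change raises $\Psi$ exactly when it is a move. In a strict game it suffices that every move raise $\Psi$. By topological sorting, a strict game therefore has an ordinal potential if and only if it has no improvement cycle. Small changes to the local payoffs of a strict game do not change its moves, so the strict examples below are robust.

## 3 The Order of an Ordinal Potential Game

**Definition 1.** The *order* of a function on $A$ is the least $d$ such that it is a sum of terms, each depending on at most $d$ players. The order of an ordinal potential game is the least order of its ordinal potentials.

The players in a term need not be close in $G$. A lower bound on the order thus rules out Gibbs potentials for every graph with smaller cliques.

**Proposition 1.** *For every graph $G$ and vertex $i$, there is a strict two-action ordinal potential game on $G$ such that every decomposition of every ordinal potential has a term involving all of $N(i)$. Hence all ordinal potential games on $G$ have ordinal Gibbs potentials for $G$ if and only if every component of $G$ is complete.*

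Proofs omitted from the main text are in the Appendix. By Proposition 1, neighborhood terms are the best one can hope for. The next definition is the tool for showing that they too can fail.

**Definition 2.** A game *computes* $f:\{0,1\}^m\to\{0,1\}$ if there are joint actions $P_0(z)$ and $P_1(z)$, for $z\in\{0,1\}^m$, such that

1. each player's action in $P_v(z)$ depends only on $v$ and at most one bit of $z$; and
2. whenever $f(z)=v$, an improvement path leads from $P_{\bar v}(z)$ to $P_v(z)$.

For any ordinal potential $\Psi$ of such a game, the difference
$$D(z)=\Psi(P_1(z))-\Psi(P_0(z)) \tag{1}$$
is positive when $f(z)=1$ and negative when $f(z)=0$.

**Lemma 1.** *An ordinal potential game that computes the parity of $m$ bits has order at least $m$.*

*Proof.* This is the argument of Minsky and Papert (1969). The sum $\sum_z(-1)^{z_1+\dots+z_m}D(z)$ is negative. A term on fewer than $m$ players ignores some bit of $z$, so it contributes zero. ∎

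## 4 Characterizing Two-Action Ordinal Potential Games on Forests

Consider a strict game with actions $\{0,1\}$ on a forest. For an edge $ij$, let $n_{ij}$ be the number of vertices in the component of $j$ once that edge is deleted. Thus
$$n_{ij}=1+\sum_{k\in\mathcal N(j)\setminus\{i\}}n_{jk}. \tag{2}$$

Call $i$ *content* at $x$ if $x_i$ is its best response. If $i$ is not content, call a neighbor $j$ *pivotal* for $i$ if changing $x_j$ alone would make $i$ content. Define
$$c_i(x)=\begin{cases}0&\text{if $i$ is content,}\\ 1+\displaystyle\sum_{j\in\mathcal N(i)\text{ not pivotal for }i}n_{ij}&\text{otherwise.}\end{cases}$$
This function depends only on $x_{N(i)}$.

**Theorem 1.** *For a strict two-action game on a forest, the following are equivalent.*

1. *The game has an ordinal potential.*
2. *The game has no improvement cycle of length four.*
3. *The function $-\sum_i c_i$ is an ordinal potential.*

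*When they hold, every improvement path has at most $n^2$ moves.*

*Proof.* Clearly $3\Rightarrow1\Rightarrow2$. Assume 2, and let $b_i$ be the best-response function of $i$.

Suppose that $b_i$ depends on $x_j$ and that $b_j$ depends on $x_i$. Since $i$ and $j$ have no common neighbor, the actions of their other neighbors can be fixed independently. If one of the two players could be made to copy the other, and the other to oppose it, there would be an improvement cycle of length four. So both dependences are monotone, and in the same direction.

Now let $i$ make a move from $x$ to $x'$. Then $c_i(x')=0$, and the only other terms that can change are the $c_j$ with $j\in\mathcal N(i)$.

*Every such $c_j$ rises by at most $n_{ij}$.* This is clear if $j$ is content at $x'$. If $j$ is content at $x$ but not at $x'$, then $i$ is pivotal for $j$ at $x'$, and (2) gives $c_j(x')\le n_{ij}$. If $j$ is content at neither, then $i$ is pivotal for $j$ at neither. The summand $n_{ji}$ then occurs in both values of $c_j$, and (2) again bounds the rise.

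*If $j$ is pivotal for $i$ at $x$, then $c_j$ does not rise.* If $b_j$ ignores $x_i$, then so does $c_j$. Otherwise each of $b_i,b_j$ depends on the other player, and after renaming the actions of $j$ both dependences are nondecreasing. As $j$ is pivotal, $i$ is copying $j$, so $x_i\ne x_j=x_i'$.

By monotonicity, for any actions of the other neighbors of $j$, if $j$ is content against $x_i$ then it is content against $x_i'$. Suppose that $j$ is not content at $x'$. It follows that $j$ is not content at $x$, and that every $k\ne i$ pivotal for $j$ at $x$ is still pivotal at $x'$. Player $i$ is pivotal at neither. Hence $c_j(x')\le c_j(x)$.

The two bounds give
$$\sum_k c_k(x')-\sum_k c_k(x)\;\le\;-c_i(x)+\sum_{j\in\mathcal N(i)\text{ not pivotal for $i$ at }x}n_{ij}\;=\;-1 .$$
This proves 3. The bound on improvement paths follows from $0\le c_i\le n$. ∎

Together with Proposition 1, the theorem shows that the largest order of such a game on a forest of maximum degree $\Delta$ is exactly $\Delta+1$. Condition 2 can be checked edge by edge, in time polynomial in the size of the payoff tables.

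**Remark 1.** Strictness is needed. On a long path, let each player earn one unit for each neighbor that it agrees with. Attach to the middle player a leaf whose action is $z\in\{0,1\}$ and whose payoff is $z$. When $z=1$, the middle player earns two units for agreeing with its left neighbor. To obtain an ordinal potential, add a large multiple of $z$ to the number of agreeing path edges, giving weight $1+z$ to those left of the middle.

A pair of adjacent ones among zeros can be carried from far left to far right, by alternately extending it and shortening it. All these changes are ties when $z=0$. When $z=1$, two of them are moves and the rest are ties. So the resulting change in any ordinal potential depends on $z$, which is impossible for a sum of neighborhood terms.

The restriction to two actions is also needed.

**Theorem 2.** *For every $d\ge1$ there is a strict ordinal potential game of order at least $d$, with at most three actions per player, on a tree with $3\cdot2^d+1$ vertices and maximum degree four.*

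## 5 Ordinal Potentials That Involve Every Player

No game has order above $n$. This bound is attained on every connected graph.

**Theorem 3.** *On every connected graph with $n\ge2$ vertices there is a strict ordinal potential game of order $n$ with eight actions per player.*

In the construction, the players compute a parity, record it, and then erase the intermediate results. The main difficulty is to exclude improvement cycles from every joint action, including those that no proper computation reaches.

*Proof.* Take a spanning tree, a leaf $s$ of it, and the tree neighbor $r$ of $s$. Remove $s$ and root the remaining tree at $r$. Call the players other than $r$ and $s$ *workers*.

**The game.** An action of $i$ is a pair $(z_i,y_i)$, where $z_i$ is a bit and $y_i$ has four possible values. Every player prefers any action with $z_i=1$ to any action with $z_i=0$. It remains to rank the values of $y_i$ for fixed $z_i$.

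A worker has $y_i\in\{\mathrm{off},\mathrm{on},0,1\}$. For $i\ne s$, the *target* $t_i$ is defined when $y_j$ is a bit for every child $j$ of $i$. It is then the sum modulo two of $z_i$ and these bits, with $z_s$ added if $i=r$. A worker's bit $y_i$ is *correct* if $t_i$ is defined and equal to it, and *wrong* otherwise. The worker's ranking is

- off $\succ$ on $\succ$ correct bit $\succ$ wrong bits, if its parent is off;
- correct bit $\succ$ on $\succ$ off $\succ$ wrong bits, otherwise.

When both bits are wrong, $1\succ0$.

Let $y_r\in\{0,1\}\times\{\mathrm{on},\mathrm{off}\}$ and $y_s\in\{0,1\}\times\{\mathrm{calm},\mathrm{armed}\}$. Call the first coordinate the *index*. If $r$ has index $v$, then $s$ ranks
$$(v,\mathrm{calm})\succ(v,\mathrm{armed})\succ(\bar v,\mathrm{calm})\succ(\bar v,\mathrm{armed}).$$
If $s$ has index $w$, then $r$ ranks
$$\begin{aligned}
(w,\mathrm{off})\succ(w,\mathrm{on})\succ(\bar w,\mathrm{on})\succ(\bar w,\mathrm{off})&\quad\text{if $s$ is armed,}\\
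(w,\mathrm{on})\succ(w,\mathrm{off})\succ(\bar w,\mathrm{on})\succ(\bar w,\mathrm{off})&\quad\text{if $s$ is calm.}
\end{aligned} \tag{3}$$
There is one exception: if $s$ is calm and $t_r=\bar w$, then $(\bar w,\mathrm{on})$ goes to the top.

**The game computes parity.** In $P_v(z)$, let the first coordinates of the actions be $z$, let all workers be off, and let $y_r=(v,\mathrm{on})$ and $y_s=(v,\mathrm{calm})$. If $z$ has parity $v$, the following moves lead from $P_{\bar v}(z)$ to $P_v(z)$.

1. The workers turn on, from the root down.
2. They play their correct bits, from the leaves up. Now $t_r=v$.
3. Player $r$ moves to $(v,\mathrm{on})$, then $s$ to $(v,\mathrm{armed})$, then $r$ to $(v,\mathrm{off})$.
4. The workers turn off, from the root down.
5. Player $s$ moves to $(v,\mathrm{calm})$, then $r$ to $(v,\mathrm{on})$.

**There is no improvement cycle.** Suppose there is one. No $z_i$ can decrease, so $z$ is constant along it. We claim that every worker satisfies the following:

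- (a) if it moves in the cycle, it never holds a wrong bit;
- (b) it holds at most one of the two bits during the cycle.

We use induction from the leaves. If the children of a player $i\ne s$ satisfy (a), then

$$\text{while $i$ is not off and $t_i$ is defined, no child of $i$ moves.} \tag{4}$$

Indeed, a child that ever moves then holds a correct bit, which is its first choice.

Let $i$ be a worker. By (4), a correct bit of $i$ remains correct until $i$ moves. No move leads to a wrong bit except from another wrong bit. By periodicity, $i$ is either never wrong or always wrong. In the second case its only possible move is $0\to1$, so it does not move. This proves (a). A worker that moves holds only the bit $t_i$, so (b) follows from (b) for its children.

Consequently $t_r$ takes at most one value during the cycle. The rules of $r$ and $s$ are symmetric in the two indices, so assume that $t_r$ is never $0$. Then, once $r$ and $s$ both have index $1$, they keep it forever.

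Suppose that $r$ moves from index $0$ to index $1$. Either $s$ already has index $1$, or $y_s=(0,\mathrm{calm})$, $t_r=1$, and $r$ has moved to its first choice $(1,\mathrm{on})$. In the latter case (4) keeps $r$ there until $s$ moves, and $s$ can move only to index $1$. In both cases $r$ never returns to index $0$, a contradiction.

So the index of $r$ is constant. Then $s$ has a constant ranking and does not move. For a fixed index, the preference of $r$ between on and off depends only on $y_s$, so $r$ does not move. Finally, by (a) and (b), a worker whose parent does not move can travel in only one direction along the list off, on, correct bit. It therefore does not move either. Going down the tree, nobody moves, which is absurd.

The game thus has an ordinal potential, and its order is $n$ by Lemma 1. ∎

**Corollary 1.** *For infinitely many $n$, there are strict ordinal potential games of each of the following kinds:*

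1. *polymatrix games on a path, with eight actions and order at least $n-1$;*
2. *games on a tree of maximum degree three, with at most four actions and order at least $n/2-1$;*
3. *two-action games on graphs of bounded degree and bounded treewidth, with order at least $n/4-1$.*

For comparison, every transformed potential game on a tree has order at most two (Ortiz, 2015, Theorem 2).

## 6 Better-Response Play and Hidden Variables

Parity has high order, but a chain of hidden bits describes it easily. Theorem 3 therefore leaves room for a compact graphical model with hidden variables. To exclude this, we embed general computations.

A *network of automata* on a graph $H$ has a finite set of states at each vertex. Given its own state and those of its neighbors, each automaton either waits or has a prescribed next state, different from its current one. A *run* is a sequence of such steps, taken one automaton at a time. The network *terminates* if it has no infinite run, from any initial states.

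**Lemma 2.** *Given a terminating network on $H$, attach a new leaf to each vertex of $H$. The resulting graph carries a strict ordinal potential game in which every run lifts to an improvement path. A state is represented by a vertex and its leaf both playing that state. If each automaton has at most $k$ states, each player has at most $k^2$ actions.*

**Theorem 4.** *Let $L\subseteq\{0,1\}^*$ be decidable in deterministic linear space. There is a constant $q$ such that, for every $m\ge2$, the indicator of $L\cap\{0,1\}^m$ is computed by a strict ordinal potential game with at most $q$ actions per player on the comb with $2m$ vertices. In $P_v(z)$, only the $i$-th spine player depends on $z_i$.*

*Proof.* Take a machine for $L$ that works on $m$ cells, with a read-only input track and a work track. Record its head and state on the work track. One machine step then updates each cell from the contents of that cell and its two neighbors. Let halting configurations be fixed, and define the update arbitrarily on malformed contents. Choose a constant $K$ such that the machine halts in fewer than $K^m$ steps.

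Fix an input $z$. We build a network on the path $1,\dots,m$, in which $i+1$ is the parent of $i$ and $m$ is the root. Automaton $i$ stores a work symbol and one digit of an $m$-digit counter in base $K$. It also has a phase, which runs cyclically through I (idle), R (request) and A (answer). On each edge, the phases of parent and child must follow the cycle
$$(I,I)\to(R,I)\to(R,R)\to(R,A)\to(A,A)\to(I,A)\to(I,I). \tag{5}$$
An automaton advances its phase when doing so is the next step of (5) on each of its edges. Otherwise it waits.

On entering R, an automaton copies a command, *step* or *reset*, from its parent. The root uses a command that it has stored. On entering A, the automaton executes the command and posts a message for its parent. On entering I, it erases the copied command and the message. The commands act as follows.

- *Reset* writes the initial work symbol and the digit zero.
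- *Step* updates the work symbol and adds one to the counter. The message contains the old work symbol, the carry, and whether an accepting state has been seen so far. The parent's symbol has not yet been updated, so all the needed data are available.

The root also stores a bit $v$. Its next command is *step*, unless the counter has just overflowed. At an overflow it compares $v$ with the reported verdict, which is $1$ if an accepting state was seen and $0$ otherwise. If the two differ, it sets $v$ to the verdict and chooses *reset*. If they agree, it stops forever.

This network terminates. In an infinite run, (5) forces every automaton to step infinitely often. It also forces each new request of the root to travel down to automaton $1$ and then be executed by $1,\dots,m$ in turn. So the data evolve by complete sweeps. There are infinitely many overflows, each followed by a reset, and every overflow after a reset reports the true verdict on $z$. But two consecutive true verdicts cannot both differ from the current $v$.

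Let $S_v$ be the configuration in which all automata are idle and freshly reset, and the root stores $v$ and the command *step*. It does not depend on $z$. If the true verdict is $v$, a run leads from $S_{\bar v}$ to $S_v$.

Apply Lemma 2. Then add $z_i$ as a coordinate of the action of spine player $i$, with every action having $z_i=1$ preferred to every action having $z_i=0$. The rule of automaton $i$ involves only $z_{i-1},z_i,z_{i+1}$, so the game is graphical on the comb. An improvement cycle would keep $z$ constant, so there is none. Let $P_v(z)$ consist of $z$ and the representation of $S_v$. ∎

**Corollary 2.** *Each of the following holds for some infinite family of strict ordinal potential games on combs, with a bounded number of actions per player.*

1. *Suppose an MRF has treewidth $w$, hidden variables with at most $Q\ge2$ values each, and a marginal on $A$ that is an ordinal potential. Then $w+1=\Omega(n/\log Q)$.*
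2. *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no Boolean circuits of polynomial size compute integer-valued ordinal potentials for the family.*

Part 1 is unconditional, and it allows any graph and any number of hidden variables. It applies equally to the logarithm of the marginal. In contrast, an exact potential on a tree is, up to a constant, the logarithm of an MRF on that same tree.

The growth rate of the order for three actions on trees of bounded degree is left open. Theorem 2 places it between logarithmic and linear. The number eight in Theorem 3 has not been optimized.

**Closing Remarks on Related Work.** The clique decomposition of potentials is due to Babichenko and Tamuz (2016) and Ortiz (2015), and was refined by Arditti, Como and Fagnani (2020). Bacchus and Grove (1995) proved its counterpart for utility functions. All these results use cardinal information.

A strict graphical game is essentially a CP-net (Boutilier et al., 2004), and an ordinal potential is a value function consistent with it. Brafman, Domshlak and Kogan (2004) showed that acyclic CP-nets have value functions that are sums of local terms. Theorem 1 allows mutual dependence, and Theorems 2–4 show that their conclusion fails for consistent cyclic nets, even on trees.

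Kaznatcheev, Cohen and Jeavons (2020) proved a quadratic bound on local search for sums of pairwise Boolean constraints on a tree. They also gave exponential examples with three values, and with treewidth two. Theorem 1 extends the quadratic bound, up to a factor of two, to arbitrary best-response functions without assuming that a potential is given. Their exponential examples have potentials of order two, so they do not bear on the lower bounds proved here.

It is known that improvement dynamics can encode space-bounded computation; see Goldsmith et al. (2008) for general CP-nets and Fabrikant and Papadimitriou (2008) for graphical games. Wrochna (2018) obtained a related result for reconfiguration on paths. Part 2 of Corollary 2 is in that tradition. The constructions here also borrow the erasure of intermediate results from Bennett (1973), and the request-and-answer waves from distributed computing (Segall, 1983; Bui et al., 2007). To our knowledge, the potential of Theorem 1 and the unconditional lower bounds on order and treewidth are new.

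## Appendix: Missing Proofs

### A.1 Proof of Proposition 1

Let $i$ want to play the parity of its neighbors' actions, and let every other player prefer action $1$. The others cannot move in an improvement cycle, so neither can $i$. Hence ordinal potentials exist.

Let $\Psi$ be one, and fix the actions outside $N(i)$. The sign of $\Psi(1,x_{-i})-\Psi(0,x_{-i})$ alternates with the parity of $x_{\mathcal N(i)}$. So the alternating sum of $\Psi$ over $\{0,1\}^{N(i)}$ is nonzero. A term that omits a member of $N(i)$ contributes zero to this sum.

If some component is not complete, then some $N(i)$ is not a clique, and this game has no ordinal Gibbs potential. If every component $C$ is complete, take any ordinal potential $\Psi$ of a game on $G$ and fix a joint action $o$. Then $\sum_C\Psi(x_C,o_{-C})$ is an ordinal Gibbs potential. ∎

### A.2 Proof of Theorem 2

**The game.** Take a complete binary tree of depth $d$. Its leaves are *sources* and its other vertices are *relays*. Attach a *selector* to each relay. Sources and selectors have actions $\{0,1\}$ and always prefer $1$. A selector's action selects one child of its relay. Give the top relay a parent, called the *head*, and attach two *counters* $k_0,k_1$ to the head.

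Relays have actions $\{0,1,\bot\}$. A relay's ranking depends on the action $\ell$ of its selected child and the action $p$ of its parent. In the table, $a$ is a bit.

| $(\ell,p)$ | ranking |
|---|---|
| $(a,a)$ or $(\bot,a)$ | $a\succ\bot\succ\bar a$ |
| $(a,\bar a)$ | $a\succ\bar a\succ\bot$ |
| $(a,\bot)$ | $\bot\succ a\succ\bar a$ |
| $(\bot,\bot)$ | $\bot\succ1\succ0$ |

Counter $k_a$ has actions $\{0,1,2\}$. It prefers larger values when the head plays $a$, and smaller values otherwise. The counters *show* $a$ if $k_a=2$ and $k_{\bar a}=0$.

The head uses the same table as the relays, with $\ell$ the action of the top relay and with $p$ defined as follows:

- if the counters show $a$, then $p=a$;
- otherwise, if $\ell=\bot$ or $k_{\bar\ell}=1$, then $p=\bot$;
- in the remaining case, $p=\ell$.

In particular,

$$\text{when $\ell=a$, the head prefers $\bot$ to $a$ exactly if $k_{\bar a}=1$.} \tag{6}$$

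**The game computes parity.** In $P_v(z)$, the selectors at level $j\in\{1,\dots,d\}$ play $z_j$, and each source plays the parity of its address. All relays play $\bot$, the head plays $v$, and the counters show $v$.

Suppose $z$ has parity $v$, so that the selected branch ends at a source playing $v$. The following moves lead from $P_{\bar v}(z)$ to $P_v(z)$.

1. The relays of this branch move to $\bar v$ from the top down, and then to $v$ from the bottom up.
2. The head moves to $v$, then $k_v$ to $2$, then $k_{\bar v}$ to $1$.
3. The head and then the relays of the branch move to $\bot$, from the top down.
4. Counter $k_{\bar v}$ moves to $0$, and then the head moves to $v$.

**There is no improvement cycle.** Suppose there is one. Sources and selectors do not move in it. The selected edges divide the relays into chains, each starting at a source. Write a chain as a word, from its source on the left to the parent of its top relay on the right. A *block* is a maximal run of equal bits in the word.

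By the table, no move of a relay of the chain increases the number of blocks. The moves that preserve this number are
$$\begin{gathered}
\bot\bot a\to\bot aa,\qquad a\bot\bar a\to a\bar a\bar a,\qquad a\bot\bar a\to aa\bar a,\\
a\bar a\bar a\to aa\bar a,\qquad aa\bot\to a\bot\bot,\qquad\bot0\bot\to\bot1\bot .
\end{gathered} \tag{7}$$

*If the last letter of a chain is constant, then its relays do not move.* In this case the number of blocks is constant, so only the moves (7) occur. Consider the rightmost relay that moves. If its right neighbor plays $\bot$, it moves forward along the list $0,1,\bot$. If that neighbor plays $a$, it moves forward along the list $\bot,a,\bar a$. Neither is possible in a cycle.

It now suffices to show that the head does not move. The counters are then constant, and so are all the chains, by induction from the top.

Call the head *settled at $a$* if it plays $a$ and the counters show $a$. In the chain that ends with the head, the head can create a block only by moving from $\bot$ to a bit that the counters show, and this settles it. When it is settled at $a$, the counters have no move. The head can then move only if $\ell=\bar a$, and only to $\bar a$, which removes a block. So the quantity
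$$(\text{number of blocks})+\mathbf 1[\text{the head is unsettled}]$$
never increases. It is therefore constant along the cycle.

Suppose the head moves, so that it is sometimes unsettled. The same blocks persist throughout the cycle, apart from an extra last block that exists exactly while the head is settled. A persistent block can change its bit only from $0$ to $1$. This happens either by the last move in (7), or by the same move of an unsettled head with $\ell=\bot$. By periodicity, these bits never change.

Let $a$ be the bit of the last persistent block. While unsettled, the head plays $a$ or $\bot$, and it moves between them only when $\ell=a$. If it is never settled, then $k_{\bar a}$ never rises, and so is constant. By (6), the head cannot move in both directions, a contradiction.

Otherwise, every settled period ends with $\ell=a$, so in every such period the head is settled at $\bar a$. After one of them it plays $a$. To create a block again it must first move to $\bot$, which by (6) requires $k_{\bar a}=1$. This counter cannot rise until the head plays $\bar a$ again. But settling at $\bar a$ requires $k_{\bar a}=2$, a contradiction.

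Hence an ordinal potential exists, and Lemma 1 gives order at least $d$. ∎

### A.3 Proof of Corollary 1

Use the construction of Theorem 3 on a path.

For part 1, omit $z_s$ from $t_r$. The game then computes the parity of $n-1$ bits. Give every player the payoff $100z_i$, plus the following terms.

- A worker receives $0$, $1$ or $2$ for playing off, on or a bit, with the sign reversed if its parent is off. It also pays $10-y_i$ for a wrong bit.
- Player $r$ receives $10,5,-5,-10$ along the first ranking in (3), and $2,1,0,-1$ along the second. It also receives $3$ for playing $(t_r,\mathrm{on})$.
- Player $s$ receives $3,2,1,0$ along its ranking.

These payoffs realize the required rankings, and each term involves at most one neighbor.

For part 2, take $m$ workers and omit $z_r$ and $z_s$. Hand each remaining $z_i$ to a new leaf attached to $i$, which always prefers $1$. The proof of Theorem 3 is unchanged. There are $2m+2$ players, and the order is at least $m$.

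For part 3, replace each four-action player of part 2 by a team of two-action players who all receive its payoff.

- Encode a worker's values on, off, $0$, $1$ by $000$, $100$, $010$, $001$. The four unused codes are ranked last, in a fixed order, and other players read them as on.
- Encode $y_r$ by its two coordinates.
- Encode the values $(0,\mathrm{calm})$, $(1,\mathrm{armed})$, $(1,\mathrm{calm})$, $(0,\mathrm{armed})$ of $y_s$ by $00$, $01$, $11$, $10$.

Every move in the parity computation changes one bit, so the new game still computes parity. In an improvement cycle, a team that ever holds an unused code must be constant. Reading such teams as on would give an improvement cycle in the game of part 2, so there is none. There are $4m+4$ players, and the order is at least $m$. ∎

### A.4 Proof of Lemma 2

A vertex of $H$ and its leaf have the same actions. These are the states $a$ of the automaton, called *plain* actions, and the pairs $[a,b]$ of distinct states. A vertex playing $a$ or $[a,b]$ *displays* $a$. The following pairs of actions of a vertex and its leaf are *good*:
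$$(a,a),\qquad([a,b],a),\qquad([a,b],[a,b]),\qquad(b,[a,b]).$$

Each of the two players ranks the actions that form a good pair with the other's action above those that do not. It ranks the latter in a fixed order. The former are ranked as follows.

- The leaf puts the vertex's action first, and the rest in a fixed order.
- If the leaf plays $[a,b]$, the vertex prefers $b$ to $[a,b]$.
- If the leaf plays $a$, the vertex puts $a$ above the actions $[a,c]$, which come in a fixed order. There is one exception. If all its neighbors in $H$ play plain actions, and for these states the automaton prescribes the step $a\to b$, then $[a,b]$ is *promoted* to first place.

A step $a\to b$ lifts to four moves, which pass through the good pairs in the order listed and end at $(b,b)$.

Suppose there is an improvement cycle. A good pair stays good, so each pair is either always good or never good. In the second case both players follow a fixed order, and neither moves.

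Suppose vertex $i$ moves to a promoted action $[a,b]$. Its neighbors in $H$ are then playing plain actions, and none of them has a promoted action while $i$ plays $[a,b]$. So they do not move before $i$ does. The next move of $i$ must therefore be to $b$, after its leaf has copied $[a,b]$. That move changes the displayed states by a legal step of the network.

Every change of display ends at a plain action, and the only move from a plain action in a good pair is to a promoted one. By periodicity, all changes of display are legal steps. Since the network terminates, there are none.

It follows that no vertex moves to a promoted action. Each vertex can then only climb a fixed order towards its plain action, so no vertex moves. Each leaf now has a constant ranking and does not move either, a contradiction. ∎

### A.5 Proof of Corollary 2

For part 2, apply Theorem 4 to the language of true quantified Boolean formulas, which is PSPACE-complete and decidable in linear space. Two evaluations of a potential give the sign of (1), and hence decide this language.

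Part 1 uses three published facts.

1. There is a constant $c>0$ with the following property. For every square $m$ there is a graph $H_m$ on $m$ vertices, of degree at most eight, in which at least $c|U|$ edges leave every set $U$ of at most $m/2$ vertices. Adjacency is given by fixed affine maps modulo $\sqrt m$ (Gabber and Galil, 1981).
2. Given $m$ marked vertices in a graph of treewidth $w$, there is a set $B$ of at most $w+1$ vertices that separates the rest into two sides, each with at most $2m/3$ marked vertices (Robertson and Seymour, 1986).
3. A real matrix with sign pattern $\big((-1)^{\alpha\cdot\beta}\big)_{\alpha,\beta\in\{0,1\}^k}$ has rank at least $2^{k/2}$ (Forster, 2002).

Apply Theorem 4 to
$$f(z)=\sum_{ij\in E(H_m)}z_iz_j \bmod 2,$$
which is computable in linear space. Given an MRF as in the statement, mark the $m=n/2$ spine players and take $B$ as in fact 2.

The side with fewer marked vertices has between $m/3-w-1$ and $m/2$ of them. At most $8(w+1)$ edges of $H_m$ touch $B$. By fact 1, either $w=\Omega(m)$, and we are done, or $\Omega(m)$ edges of $H_m$ join the two sides.

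In the second case, since degrees are bounded, a greedy choice among these edges gives an induced matching of $H_m$ with $k=\Omega(m)$ edges. Set all bits of $z$ outside the matching to zero. Then $f$ becomes the inner product $\alpha\cdot\beta$ modulo two, where $\alpha$ and $\beta$ are the remaining bits on the two sides.

Fix $v$ and the values of the hidden variables in $B$. The probability of $P_v(z)$ together with these values, summed over the other hidden variables, is a function of $\alpha$ times a function of $\beta$. So, with $\Psi$ the marginal, the matrix $D(\alpha,\beta)$ of (1) has rank at most $2Q^{w+1}$. Applying fact 3 to $-D$ gives $2Q^{w+1}\ge2^{k/2}$. Hence $w+1=\Omega(n/\log Q)$. ∎

## References

- L. Arditti, G. Como and F. Fagnani. Separable games. arXiv:2003.13128, 2020.
- Y. Babichenko and O. Tamuz. Graphical potential games. *Journal of Economic Theory*, 163, 2016.
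- F. Bacchus and A. Grove. Graphical models for preference and utility. *UAI*, 1995.
- C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.
- C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21, 2004.
- R. Brafman, C. Domshlak and T. Kogan. Compact value-function representations for qualitative preferences. *UAI*, 2004.
- A. Bui, A. K. Datta, F. Petit and V. Villain. Snap-stabilization and PIF in tree networks. *Distributed Computing*, 20, 2007.
- A. Fabrikant and C. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. *SODA*, 2008.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.
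- O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.
- J. Goldsmith, J. Lang, M. Truszczyński and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33, 2008.
- A. Kaznatcheev, D. Cohen and P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69, 2020.
- M. Kearns, M. Littman and S. Singh. Graphical models for game theory. *UAI*, 2001.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.
- L. E. Ortiz. Graphical potential games. arXiv:1505.01539, 2015.
- N. Robertson and P. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.
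- A. Segall. Distributed network protocols. *IEEE Transactions on Information Theory*, 29, 1983.
- M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93, 2018.
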